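\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Efficient invariant two-sample tests at the rate $1/N$\\ for functional random variables near a Gaussian law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local power of two-sample tests for functional data is usually computed at distance $N^{-1/2}$ from the null, where $N$ is the pooled sample size. We develop an efficiency theory at the finer scale $1/N$ for unitarily invariant tests. The null law is a centred Gaussian measure on a Hilbert space with regularly varying eigenvalues of index $-a<-1$, and the sample sizes are comparable. The alternatives are arbitrary Gaussian perturbations of the covariance of relative size $O(1/N)$, and a nonparametric class of perturbations of the same size of the laws of the independent scores. These alternatives can be singular with respect to the null. We prove that the Gram matrix of the data is nevertheless locally asymptotically normal, with an explicit central sequence built from its eigenvectors. This gives the power envelope of invariant tests, which depends on the alternative only through a variance profile. Permutation tests resembling linear rank tests attain the envelope. One of them needs no knowledge of the null law and is efficient against every alternative with a positive constant profile. The three projection tests of Banerjee have limiting power equal to their level against all of our alternatives. We also show that the rate $1/N$ is attainable without Gaussianity, for ordered covariance operators of infinite rank, under a fourth moment condition.
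\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n\sim F$ and $Y_1,\ldots,Y_m\sim G$ be independent observations in an infinite dimensional separable real Hilbert space $\Hs$, and put $N=n+m$. The two-sample problem asks whether $F=G$. In finite dimension, consistent tests can be built from distances or kernels \citep{BF,Gretton}. For functional data, general tests were proposed by \citet{HVK}, \citet{Pomann}, \citet{Pan} and \citet{WD}. Tests aimed at the covariance operators were proposed by \citet{PKM}, \citet{Fremdt} and \citet{Boente}.

Much less is known about efficiency. \citet{Banerjee} raised this question and pointed to the lack of a natural likelihood as the obstacle. That paper introduced the projected Baringhaus--Franz (pBF) tests, which average a univariate statistic over projections along the observations. It obtained their limiting power against $G=(1-\delta/\sqrt m)F+(\delta/\sqrt m)L$, where $L$ has a square integrable density with respect to $F$. The local alternatives of \citet{Boente} also lie at distance $N^{-1/2}$.

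Many simple alternatives have no such density. By the Feldman--H\'ajek theorem, any change in the scale of a Gaussian process of infinite rank produces a singular law. In classification this leads to vanishing error rates \citep{DH,BCT}. In testing it makes the Neyman--Pearson bound useless, since a statistician who knows both laws makes no errors. A meaningful bound must express that the eigenfunctions are unknown. We do this by considering tests that are invariant under unitary transformations of $\Hs$. The pBF tests are of this kind, as is every test based on inter-point distances. Such tests are exactly the functions of the Gram matrix of the pooled sample. We ask how much power they can have, and which of them are efficient.

We answer both questions at the scale $1/N$, for comparable sample sizes and a centred Gaussian $F$ with regularly varying eigenvalues. Section 2 contains the main result, an expansion of the log-likelihood ratio of the Gram matrix. It covers all Gaussian covariance perturbations of relative size $O(1/N)$ and a class of non-Gaussian perturbations of the scores. The limit experiment is a Brownian bridge with an explicit drift. In Section 3 we construct permutation tests that attain the resulting power envelope, and we show that the pBF tests have trivial power at this scale. We also show that the rate $1/N$ persists for a class of non-Gaussian laws. Section 4 works out some examples, and Section 5 discusses the limits of the theory. The proofs are in the Appendix.

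Several earlier lines of work are related. When the two covariances are proportional, the data have a Kronecker covariance, and classical invariance arguments apply; see Stein's example in \citet{LR}, and \citet{Hoff}. In that case the order $1/N$ can be anticipated by comparing variances along about $N$ fixed projections. Our alternatives need not have any such structure. Power envelopes for high dimensional covariance tests are known for perturbations of finite rank \citep{OMH,JO} and for mixtures of dense one-sample alternatives \citep{HPT}. The kernel in our drift is the eigenvector overlap kernel of \citet{LP}, evaluated at a free stable law \citep{BP}. Exact tests based on the rotational symmetry of Gaussian samples go back at least to \citet{Lauter}, and the Brownian bridge limit for Haar eigenvectors appears in \citet{DMR}. To our knowledge, the likelihood expansion and the envelope that it yields are new.

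\section{Local asymptotic normality of the Gram matrix}

We make the following assumption on the first sample.
\begin{itemize}
\item[(A1)] $F$ is the law of $\sum_k\sqrt{\lambda_k}\,\xi_ke_k$, where $\{e_k\}$ is orthonormal and the scores $\xi_k$ are i.i.d.\ with the standard normal law $\gamma$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ satisfy $\lambda_{\lceil sk\rceil}/\lambda_k\to s^{-a}$ for some $a>1$ and all $s>0$. Moreover $n/N\to p\in(0,1)$.
\end{itemize}
For instance, the Wiener process and the Brownian bridge have $a=2$. We write $\varrho=p(1-p)$. The second sample has a law $G_N$ of the following form.
\begin{itemize}
\item[(A2)] $G_N$ is the law of $\sum_k\sqrt{\lambda_k}\,\xi_ke_k$, where the scores are of one of two types.
\begin{itemize}
\item[(G)] The sequence $(\xi_k)$ is centred Gaussian with covariance $I+A_N/N$. Here $A_N$ is a self-adjoint operator on $\ell_2$ and $\sup_N\|A_N\|<\infty$.
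\item[(I)] The $\xi_k$ are independent, with densities $1+q_{N,k}/N$ with respect to $\gamma$. All the $q_{N,k}$ lie in one compact subset of $L_2(\gamma)$.
\end{itemize}
Put $h_{N,k}=N(\E\xi_k^2-1)$. There is a bounded function $h$ on $(0,\infty)$ such that
\begin{equation}\label{eq:profile}
\frac1N\sum_{k\le sN}h_{N,k}\longrightarrow\int_0^sh(u)\,du\qquad\text{for all }s>0.
\end{equation}
\end{itemize}
We call $h$ the \emph{variance profile}. For both types the $h_{N,k}$ are uniformly bounded, so \eqref{eq:profile} always holds along a subsequence. The operator $A_N$ need not be compact, positive or diagonal.

Let $U_1,\ldots,U_N$ be the pooled sample, with the $X$'s listed first, and let $K=(\langle U_l,U_{l'}\rangle)$ be its Gram matrix. Two $N$-tuples have the same Gram matrix if and only if a unitary operator maps one to the other. Let $\kappa_1\ge\cdots\ge\kappa_N$ be the eigenvalues of $K$, with orthonormal eigenvectors $v_1,\ldots,v_N\in\R^N$. For a Riemann integrable function $\psi$ on $[0,1]$, define
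\begin{equation}\label{eq:S}
S_N(\psi)=\sum_{i=1}^N\psi\Big(\frac{i}{N+1}\Big)\Big\{\sum_{l>n}v_i(l)^2-\frac mN\Big\}.
\end{equation}
If eigenvalues are tied, the corresponding values of $\psi$ are averaged. The inner sum is the share of the $i$th principal component that belongs to the second sample. It is weighted according to the rank of the eigenvalue, so we call $S_N(\psi)$ a \emph{spectral rank statistic}.

We now describe the function $\psi$ that corresponds to a given profile. Put $c_a=(\pi/a)/\sin(\pi/a)$. For $0<\varphi<\pi/a$, let
\begin{equation}\label{eq:curve}
r=\frac{\sin a\varphi}{\sin(a-1)\varphi},\qquad
t=1-\frac{a\varphi-(a-1)r\sin\varphi}{\pi},\qquad
g_t=\Big(\frac r{c_a}\Big)^ae^{\mathrm{i}a\varphi}.
\end{equation}
The map $\varphi\mapsto t$ is a decreasing bijection onto $(0,1)$, as we show in Lemma \ref{lem:spectrum}. Define
\begin{equation}\label{eq:b}
b_h(t)=\int_0^\infty h(s)\Big\{\frac1{|1+s^{-a}g_t|^2}-1\Big\}\,ds,\qquad 0<t<1.
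\end{equation}
For functions on $(0,1)$, $\|\cdot\|_2$ is the $L_2$ norm.

\begin{prop}\label{prop:b}
Let $a>1$ and let $h$ be bounded and measurable.
\begin{itemize}
\item[(a)] The function $b_h$ is bounded and continuous, and $\int_0^1b_h=0$. Also $\|b_{h\one_{[0,d]}}-b_h\|_2\to0$ as $d\to\infty$.
\item[(b)] We have $b_h=0$ if and only if $h=0$ almost everywhere.
\item[(c)] If $h$ is constant, then $b_h=h\psi_a$, where
\[
\psi_a(t)=-\frac{\sin(a+1)\varphi}{\sin(a-1)\varphi}.
\]
\end{itemize}
\end{prop}

Let $P_N$ be the law of $K$ under $(F,G_N)$. We compare it with a null law that has the pooled score variances. Let $F_N^0$ be the centred Gaussian law with eigenfunctions $e_k$ and eigenvalues $\lambda_k(1+mh_{N,k}/N^2)$, and let $P_N^0$ be the law of $K$ under $(F_N^0,F_N^0)$. We write $dP_N/dP_N^0$ for the density of the absolutely continuous part.

\begin{thm}\label{thm:lan}
Assume (A1) and (A2).
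\begin{itemize}
\item[(a)] The sequences $P_N$ and $P_N^0$ are mutually contiguous, and under $P_N^0$,
\[
\log\frac{dP_N}{dP_N^0}=\frac12S_N(b_h)-\frac\varrho4\|b_h\|_2^2+o_P(1).
\]
\item[(b)] Let $\psi$ be Riemann integrable with $\int_0^1\psi=0$. Then $S_N(\psi)$ is asymptotically normal with variance $2\varrho\|\psi\|_2^2$. The limiting mean is $0$ under $P_N^0$ and $\varrho\int_0^1\psi b_h$ under $P_N$.
\end{itemize}
\end{thm}

Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$, where $0<\alpha<1$.

\begin{cor}\label{cor:envelope}
Assume (A1) and (A2). Consider unitarily invariant tests whose rejection probability under $(F_N^0,F_N^0)$ is at most $\alpha+o(1)$. Their power under $(F,G_N)$ is at most
\begin{equation}\label{eq:envelope}
\Phi\Big(\sqrt{\varrho/2}\;\|b_h\|_2-z_\alpha\Big)+o(1).
\end{equation}
\end{cor}

The bound applies to every invariant permutation test. It also applies to tests designed with full knowledge of the $\lambda_k$ and of $A_N$ or $q_{N,k}$.

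\begin{rem}
Adding a constant to $\psi$ does not change $S_N(\psi)$. Hence, under $P_N$, the finite dimensional distributions of $t\mapsto S_N(\one_{[0,t]})$ converge to those of
\[
\varrho\int_0^tb_h(u)\,du+\sqrt{2\varrho}\,\mathbb B(t),
\]
where $\mathbb B$ is a Brownian bridge. The expansion in Theorem \ref{thm:lan}(a) is the log-likelihood ratio for this drift. In particular, invariant tests gain nothing at this scale from the off-diagonal entries of $A_N$, or from features of the score densities other than their second moments.
\end{rem}

\section{Construction of efficient two-sample tests}

\subsection{Permutation tests based on $S_N(\psi)$}

Give the $l$th observation the value $s_l=\sum_i\psi(i/(N+1))v_i(l)^2$, and let $\bar s$ be the average of these values. Then $S_N(\psi)=\sum_{l>n}(s_l-\bar s)$. Permuting the observations permutes the $s_l$, so a single eigendecomposition serves for all permutations. The \emph{$\psi$-test} rejects when $S_N(\psi)$ exceeds the $(1-\alpha)$-quantile of its permutation distribution.

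\begin{thm}\label{thm:power}
Let $\psi$ be Riemann integrable, with $\int_0^1\psi=0$ and $\|\psi\|_2>0$. The $\psi$-test has level $\alpha$ for all $n,m$ and every common law $F=G$ on $\Hs$. Under (A1) and (A2), its power converges to
\[
\Phi\Big(\sqrt{\varrho/2}\;\frac{\int_0^1\psi b_h}{\|\psi\|_2}-z_\alpha\Big).
\]
In particular, if $h\ne0$, the $b_h$-test attains the bound \eqref{eq:envelope}.
\end{thm}

Thus some invariant test of level $\alpha$ has limiting power above $\alpha$ if and only if the variance profile is nonzero. The power formula has the same form as for linear rank statistics \citep{HS}.

Constant profiles are the most important case, since they arise from perturbations whose form does not change with $N$ (see Section 4). Their optimal function $\psi_a$ depends on $F$ only through $a$. To estimate $a$, take $k=\lfloor\sqrt N\rfloor$ and put
\[
\hat a=\log_2(\kappa_k/\kappa_{2k}).
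\]
If this is not a number in $(1,\infty)$, put $\hat a=2$.

\begin{thm}\label{thm:adaptive}
The $\psi_{\hat a}$-test has level $\alpha$ for every common law $F=G$ on $\Hs$. Under (A1) and (A2), it has the same limiting power as the $\psi_a$-test. Hence this one test attains the bound \eqref{eq:envelope} for every $F$ in (A1) and every alternative in (A2) whose profile is a positive constant.
\end{thm}

Negative constant profiles are handled by $-\psi_{\hat a}$. For a constant profile, the shift in the power formula is proportional to $N$ times the size of the perturbation. So the Pitman efficiency of the $\psi$-test, as a ratio of sample sizes, is the correlation between $\psi$ and $\psi_a$ whenever this is positive. It is not the squared correlation, as it would be at the rate $N^{-1/2}$.

\subsection{Local behaviour of the pBF tests}

For laws $A,B$ on $\R$, put $T_\phi(A,B)=-\iint\phi(|x-y|^2)\,d(A-B)(x)\,d(A-B)(y)$. The pBF statistic of \citet{Banerjee} is
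\[
\hat\zeta^\phi_{n,m}=\frac12\int T_\phi(\hat F_n^f,\hat G_m^f)\,d(\hat F_n+\hat G_m)(f),
\]
where $\hat F_n^f$ and $\hat G_m^f$ are the empirical laws of the projections along $f$. The choices used there are $\phi_1(x)=\sqrt x/2$, $\phi_2(x)=1-e^{-x/2}$ and $\phi_3(x)=\log(1+x)$.

\begin{prop}\label{prop:pbf}
Under (A1) and (A2), the power of the pBF permutation test with $\phi_1$, $\phi_2$ or $\phi_3$ converges to $\alpha$.
\end{prop}

Against positive constant profiles, these tests therefore have Pitman efficiency zero relative to the $\psi_{\hat a}$-test. This does not conflict with the results of \citet{Banerjee}, which concern different alternatives.

\subsection{The rate $1/N$ without Gaussianity}

Let $\mathcal Q_\theta$ be the class of laws on $\Hs$ with $\E\|X\|^4<\infty$ such that
\[
\Var\langle X-\E X,\,B(X-\E X)\rangle\le\theta\,\tr\{(B\Sigma)^2\}
\]
for every positive operator $B$ of finite rank. Here $\Sigma$ is the covariance operator of the law. A law with independent scores of kurtosis at most $\kappa$ belongs to $\mathcal Q_\theta$ with $\theta=\max(2,\kappa-1)$.

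\begin{thm}\label{thm:nongauss}
Fix $\theta$ and let $n/N\to p\in(0,1)$. There are unitarily invariant tests, of level $\alpha$ for every common law $F=G$, with the following property. Their power tends to one along any sequence $F_N,G_N\in\mathcal Q_\theta$ such that $\Sigma_{F_N}$ has infinite rank, $\Sigma_{G_N}\succeq(1+\delta_N)\Sigma_{F_N}$ and $N\delta_N\to\infty$.
\end{thm}

No decay condition on the eigenvalues is needed here. For $\theta\ge2$, Corollary \ref{cor:envelope} shows that the condition $N\delta_N\to\infty$ cannot be weakened. Like pBF, this test projects along observed curves, but it uses a number of order $N$ of these projections jointly.

\section{Performance of the proposed tests in some examples}

Throughout this section $F$ satisfies (A1).

\medskip\noindent
\textbf{Example 1} (Scale). Let $Y$ have the law of $(1+\delta/N)^{1/2}X$. Then $A_N=\delta I$ and $h=\delta$.

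\medskip\noindent
\textbf{Example 2} (Volatility). Let $X$ be a Wiener process $W$ on $[0,1]$. Let $Y$ have the law of $t\mapsto\int_0^t\{1+\beta(u)/N\}^{1/2}dW(u)$, where $\beta$ is bounded and measurable. Then $A_N$ is multiplication by $\beta$, written in the basis $\sqrt2\cos\{(k-\frac12)\pi u\}$. Its diagonal entries converge to $\int_0^1\beta$ by the Riemann--Lebesgue lemma, so $h=\int_0^1\beta$. The $\psi_{\hat a}$-test is therefore efficient against every $\beta$ with positive integral. Knowing the shape of $\beta$ would not help an invariant test.

\medskip\noindent
\textbf{Example 3} (Contaminated scores). Let the scores of $Y$ be i.i.d.\ with law $(1-\delta/N)\gamma+(\delta/N)L$, where $dL/d\gamma\in L_2(\gamma)$. This is the contamination model of \citet{Banerjee}, applied to each score. It is of type (I), with $h=\delta\{\int x^2dL(x)-1\}$. The $\psi_{\hat a}$-test is efficient against all such $L$ with second moment above one. If the second moment equals one, no invariant test of level $\alpha$ has nontrivial limiting power.

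\medskip\noindent
\textbf{Example 4} (A frequency band). Multiply the variances of the scores with $s_1N<k\le s_2N$ by $1+\delta/N$, where $\delta>0$ and $0\le s_1<s_2<\infty$. Then $h=\delta\one_{(s_1,s_2]}$. By Proposition \ref{prop:b}, $b_h$ is not a multiple of $\psi_a$. So the $b_h$-test has strictly larger limiting power than the $\psi_{\hat a}$-test.

\medskip
For $a=2$ the constants are elementary. With $0<\varphi<\pi/2$,
\[
t=1-\frac{2\varphi-\sin2\varphi}\pi,\qquad \psi_2=-\frac{\sin3\varphi}{\sin\varphi},\qquad
\|\psi_2\|_2^2=\frac4\pi\int_0^{\pi/2}\sin^23\varphi\,d\varphi=1.
\]
For $n=m$ and a constant profile $h>0$, the envelope is $\Phi(h/\sqrt8-z_\alpha)$. At level $0.05$ it equals $0.8$ for $h\approx7.03$. The analogue of the Wilcoxon test uses $\psi(t)=\frac12-t$. Substituting $u=2\varphi$ gives
\[
\int_0^1\psi\psi_2=\frac1{\pi^2}\int_0^\pi(\cos2u-\cos u)(u-\sin u)\,du=\frac8{3\pi^2}.
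\]
Since $\|\psi\|_2^2=1/12$, its Pitman efficiency is $16/(\sqrt3\,\pi^2)\approx0.936$.

\section{Discussion and conclusion}

Near a centred Gaussian law with regularly varying eigenvalues, the Gram matrix has a regular likelihood theory at the scale $1/N$, even when the laws of the curves are mutually singular. This theory gives the best power available to invariant tests against the alternatives in (A2), and spectral rank tests attain it.

Three restrictions should be kept in mind. First, the information comes from scores with index of order $N$, so the curves must be observed finely enough to resolve them. We have not treated discretisation or measurement error. Second, the power results are asymptotic, and we have not studied their accuracy in small samples. Third, the tests are directional. Where consistency against all fixed alternatives is wanted, one can split the level between a spectral rank test and an omnibus test.

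The exact envelope at a non-Gaussian null remains open, since Theorem \ref{thm:nongauss} gives only the rate. It would also be useful to find the limit experiment for larger perturbations whose variance profile vanishes.

\begin{thebibliography}{99}\small
\bibitem[Banerjee(2023)]{Banerjee} Banerjee, B. (2023). Testing distributional equality for functional random variables. arXiv:2303.10973.
\bibitem[Baringhaus and Franz(2010)]{BF} Baringhaus, L. and Franz, C. (2010). Rigid motion invariant two-sample tests. \emph{Statist. Sinica} 20, 1333--1361.
\bibitem[Bercovici and Pata(1999)]{BP} Bercovici, H. and Pata, V. (1999). Stable laws and domains of attraction in free probability theory. With an appendix by P. Biane. \emph{Ann. of Math.} 149, 1023--1060.
\bibitem[Berrendero et al.(2018)]{BCT} Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. \emph{J. Amer. Statist. Assoc.} 113, 1210--1218.
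\bibitem[Bingham et al.(1987)]{BGT} Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem[Boente et al.(2018)]{Boente} Boente, G., Rodriguez, D. and Sued, M. (2018). Testing equality between several populations covariance operators. \emph{Ann. Inst. Statist. Math.} 70, 919--950.
\bibitem[Delaigle and Hall(2012)]{DH} Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \emph{J. R. Stat. Soc. B} 74, 267--286.
\bibitem[Ding et al.(2024)]{DLY} Ding, X., Li, Y. and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv preprint.
\bibitem[Donati-Martin and Rouault(2012)]{DMR} Donati-Martin, C. and Rouault, A. (2012). Truncations of Haar distributed matrices, traces and bivariate Brownian bridges. \emph{Random Matrices Theory Appl.} 1.
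\bibitem[Fremdt et al.(2013)]{Fremdt} Fremdt, S., Steinebach, J. G., Horv\'ath, L. and Kokoszka, P. (2013). Testing the equality of covariance operators in functional samples. \emph{Scand. J. Stat.} 40, 138--152.
\bibitem[Gretton et al.(2012)]{Gretton} Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 723--773.
\bibitem[H\'ajek(1961)]{Hajek} H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.} 32, 506--523.
\bibitem[H\'ajek and \v Sid\'ak(1967)]{HS} H\'ajek, J. and \v Sid\'ak, Z. (1967). \emph{Theory of Rank Tests}. Academic Press.
\bibitem[Halko et al.(2011)]{HMT} Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Rev.} 53, 217--288.
\bibitem[Hall and Van Keilegom(2007)]{HVK} Hall, P. and Van Keilegom, I. (2007). Two-sample tests in functional data analysis starting from discrete data. \emph{Statist. Sinica} 17, 1511--1531.
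\bibitem[Hansen et al.(2026)]{HPT} Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.
\bibitem[Hoeffding(1952)]{Hoeffding} Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 169--192.
\bibitem[Hoff(2016)]{Hoff} Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. \emph{J. Multivariate Anal.} 152, 249--258.
\bibitem[Johnstone and Onatski(2020)]{JO} Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. \emph{Ann. Statist.} 48, 1231--1254.
\bibitem[L\"auter(1996)]{Lauter} L\"auter, J. (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. \emph{Biometrics} 52, 964--970.
\bibitem[Ledoit and P\'ech\'e(2011)]{LP} Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151, 233--264.
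\bibitem[Lehmann and Romano(2005)]{LR} Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.
\bibitem[Mar\v cenko and Pastur(1967)]{MP} Mar\v cenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR Sb.} 1, 457--483.
\bibitem[Meckes(2019)]{Meckes} Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\bibitem[Muirhead(1982)]{Muirhead} Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\bibitem[Oliveira(2016)]{Oliveira} Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 1175--1194.
\bibitem[Onatski et al.(2013)]{OMH} Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 1204--1231.
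\bibitem[Pan et al.(2018)]{Pan} Pan, W., Tian, Y., Wang, X. and Zhang, H. (2018). Ball divergence: nonparametric two sample test. \emph{Ann. Statist.} 46, 1109--1137.
\bibitem[Panaretos et al.(2010)]{PKM} Panaretos, V. M., Kraus, D. and Maddocks, J. H. (2010). Second-order comparison of Gaussian random functions and the geometry of DNA minicircles. \emph{J. Amer. Statist. Assoc.} 105, 670--682.
\bibitem[Pomann et al.(2016)]{Pomann} Pomann, G.-M., Staicu, A.-M. and Ghosh, S. (2016). A two-sample distribution-free test for functional data with application to a diffusion tensor imaging study of multiple sclerosis. \emph{J. R. Stat. Soc. C} 65, 395--414.
\bibitem[Talagrand(1996)]{Talagrand} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
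\bibitem[Wynne and Duncan(2022)]{WD} Wynne, G. and Duncan, A. B. (2022). A kernel two-sample test for functional data. \emph{J. Mach. Learn. Res.} 23.
\end{thebibliography}

\section*{Appendix}

For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Hilbert--Schmidt norm. For an $N\times N$ matrix $B$, put $B_\circ=B-N^{-1}\tr(B)I$. Let $c_l=\one(l>n)-m/N$ and $J=\diag(c_1,\ldots,c_N)$. Then $\tr J=0$, $\|J\|_F^2=nm/N$, and
\[
S_N(\psi)=\tr\Big\{J\sum_i\psi\Big(\frac i{N+1}\Big)v_iv_i^\top\Big\}.
\]
The letter $C$ denotes constants that do not depend on $N$, and $N$ is taken large.

Up to the end of the proof of Theorem \ref{thm:lan}, we divide $K$ by $N\lambda_N$. This changes neither eigenvectors nor likelihood ratios. Each of our Gaussian null laws then has the form
\begin{equation}\label{eq:null}
K=\frac1N\sum_k\tau_kZ_kZ_k^\top,\qquad \tau_k=\{1+O(1/N)\}\frac{\lambda_k}{\lambda_N}\ \text{ uniformly in }k,
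\end{equation}
where the $Z_k$ are independent standard normal vectors in $\R^N$. By (A1) and Karamata's theorem \citep{BGT}, for $s>0$ and $j=1,2$,
\begin{equation}\label{eq:rv}
\tau_{\lceil sN\rceil}\to s^{-a},\qquad \frac1N\sum_{k>sN}\tau_k^j\to\frac{s^{1-ja}}{ja-1},\qquad \log\frac{\lambda_1}{\lambda_{\lceil sN\rceil}}=O(\log N).
\end{equation}

\begin{lemma}\label{lem:haar}
Let $B=B_N$ be a random symmetric matrix whose law is invariant under orthogonal conjugation. Suppose that $\|B\|=O_P(1)$ and that $N^{-1}\|B_\circ\|_F^2$ converges in probability to a constant $\beta^2$. Let $\pi$ be an independent uniform permutation. Then the conditional law of $\sum_lc_{\pi(l)}B_{ll}$ given $B$ converges weakly, in probability, to the centred normal law with variance $2\varrho\beta^2$. The variable $\tr(JB)$ converges in distribution to the same law.
\end{lemma}

\begin{proof}[\bf Proof]
We may assume that $\tr B=0$. Condition on the eigenvalues, so that $B=OB_0O^\top$ with $B_0$ diagonal and $O$ uniform on $SO(N)$. Each $B_{ll}$ is a traceless quadratic form in a uniform unit vector. Comparison with the Gaussian quadratic form gives
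\[
\E B_{ll}^2=\frac{2\|B\|_F^2}{N(N+2)},\qquad \E B_{ll}^4\le\frac{60\|B\|_F^4}{N^4}.
\]
The gradient of $\sum_lB_{ll}^2$ with respect to $O$ has norm at most $4\|B\|(\sum_lB_{ll}^2)^{1/2}$. The Poincar\'e inequality on $SO(N)$ reads $\Var f\le CN^{-1}\E|\nabla f|^2$ \citep[Chapter 5]{Meckes}. It follows that $\sum_lB_{ll}^2\to2\beta^2$ and $\max_l|B_{ll}|\to0$ in probability.

The permutation variance is $(N-1)^{-1}\|J\|_F^2\sum_lB_{ll}^2$, which tends to $2\varrho\beta^2$. This proves the first claim if $\beta=0$. If $\beta>0$, it follows from the permutation central limit theorem \citep{Hajek}, whose Lindeberg condition holds because $\max_{l,l'}|c_lB_{l'l'}|\to0$. The second claim holds because the diagonal of $B$ is exchangeable.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $X$ be a $4N\times N$ matrix of independent centred normal entries with variances $\sigma_{kl}^2=\tau_k(1+\epsilon_{kl})/N$. Suppose that the $\tau_k$ are bounded away from $0$ and $\infty$, and that $\max|\epsilon_{kl}|=O(1/N)$. Put $S=X^\top X$. For every symmetric matrix $H$ there is a random variable $\delta_H$ such that
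\[
\E\,\partial_Hf(S)=\E f(S)\delta_H\quad\text{for all }f\in C_c^1,\qquad \E\delta_H^2\le CN\|H\|_F^2.
\]
Consequently the laws of $S+H$ and $S$ are within $C\sqrt N\|H\|_F$ in total variation.
\end{lemma}

\begin{proof}[\bf Proof]
We first check that $\E\|S^{-1}\|^2\le C$. For a standard normal $4N\times N$ matrix $Z$ and $y\ge1$,
\[
\P\Big\{\|(Z^\top Z)^{-1}\|^{1/2}\ge\frac{2e\sqrt N}{3N+1}\,y\Big\}\le y^{-(3N+1)}
\]
\citep[Proposition 10.4]{HMT}. This gives $\E\|S^{-1}\|^4\le C$ when all $\epsilon_{kl}=0$. The likelihood ratio of the general case to this one has second moment $\prod(1-\epsilon_{kl}^2)^{-1/2}\le C$, so the Cauchy--Schwarz inequality gives the claim.

Consider the vector field $u(X)=\frac12XS^{-1}H$, which satisfies $X^\top u+u^\top X=H$. Its derivative in the direction $\dot X$ is
\[
\tfrac12(I-XS^{-1}X^\top)\dot XS^{-1}H-\tfrac12XS^{-1}\dot X^\top XS^{-1}H.
\]
Hence $\|u\|_F^2\le\|S^{-1}\|\|H\|_F^2$ and $\|\nabla u\|_F^2\le CN\|S^{-1}\|^2\|H\|_F^2$. The field is smooth outside a closed set of codimension greater than one, so it lies in the Gaussian Sobolev space $W^{1,2}$. Put $\delta_H=\sum u_{kl}X_{kl}/\sigma_{kl}^2-\operatorname{div}u$. Gaussian integration by parts gives the stated identity, and also
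\[
\E\delta_H^2=\E\sum u_{kl}^2/\sigma_{kl}^2+\E\tr\{(\nabla u)^2\}\le CN\|H\|_F^2.
\]
Finally, $|\E f(S+H)-\E f(S)|\le\int_0^1|\E f(S+yH)\delta_H|\,dy\le\sup|f|\,\E|\delta_H|$.
\end{proof}

The next lemma adapts the arguments of \citet{MP} and \citet{LP} to an infinite sum. The limit $\mu$ is a positive free stable law, described by Biane in \citet{BP}. With $t$ and $\varphi$ related by \eqref{eq:curve}, put
\[
x_t=x(\varphi)=c_a^a\,\frac{\sin\varphi\,\sin^{a-1}\{(a-1)\varphi\}}{\sin^a(a\varphi)}.
\]
Fix an integer $d$ and put $D=dN$. Given uniformly bounded numbers $h_k$, which may depend on $N$ and have profile $h$, define
\begin{equation}\label{eq:V}
V=\frac1N\sum_{k\le D}h_kZ_kZ_k^\top,\qquad V_{ij}=v_i^\top Vv_j,\qquad f(x_t)=\int_0^d\frac{h(s)}{|1+s^{-a}g_t|^2}\,ds.
\end{equation}
Every moment of $\|V\|$ is bounded uniformly in $N$, by the usual bound on the norm of a Gaussian matrix.

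\begin{lemma}\label{lem:spectrum}
The map $\varphi\mapsto t$ is a decreasing bijection from $(0,\pi/a)$ onto $(0,1)$. Let $\mu$ be the law of $x_t$ for uniform $t$, and let $g(z)=\int(x-z)^{-1}d\mu(x)$. Under \eqref{eq:null} the following hold.
\begin{itemize}
\item[(a)] The empirical law of $\kappa_1,\ldots,\kappa_N$ converges weakly to $\mu$ in probability.
\item[(b)] For $s>0$, the measure with density $x_t\mapsto|1+s^{-a}g_t|^{-2}$ with respect to $\mu$ is a probability measure with Stieltjes transform $g/(1+s^{-a}g)$.
\item[(c)] For every bounded interval $\mathcal I$, $N^{-1}\sum_iV_{ii}\one(\kappa_i\in\mathcal I)\to\int_{\mathcal I}f\,d\mu$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
Fix $z<0$. Let $R=(K-z)^{-1}$ and $\hat g=N^{-1}\tr R$. Let $R_k$ be the resolvent with the $k$th term of \eqref{eq:null} deleted, and put $Q_k=N^{-1}Z_k^\top R_kZ_k$. Since $R_k$ is independent of $Z_k$ and $|\tr R_k-\tr R|\le1/|z|$, we have $\E|Q_k-\hat g|\le CN^{-1/2}$. The Sherman--Morrison formula gives
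\begin{equation}\label{eq:sm}
\frac1NZ_k^\top RZ_k=\frac{Q_k}{1+\tau_kQ_k},\qquad 1+z\hat g=\frac1N\sum_k\frac{\tau_kQ_k}{1+\tau_kQ_k}.
\end{equation}
Replacing $Q_k$ by $\hat g$ in the sum costs at most $N^{-1}\sum_k\min(1,C\tau_kN^{-1/2})$ in $L_1$, and this tends to zero. By \eqref{eq:rv}, locally uniformly in $y\ge0$,
\[
\frac1N\sum_k\frac{\tau_ky}{1+\tau_ky}\longrightarrow\int_0^\infty\frac y{s^a+y}\,ds=c_ay^{1/a}.
\]
So $\hat g$ converges in probability to the unique positive root $g(z)$ of
\begin{equation}\label{eq:mp}
c_ag^{1/a}=1+zg.
\end{equation}
Since $-zg(z)\to1$ as $z\to-\infty$, the empirical law converges to a probability measure on $[0,\infty)$ with transform $g$. Call it $\mu$ for now. Taking $k=\lceil sN\rceil$ in \eqref{eq:sm} shows in the same way that $g/(1+s^{-a}g)$ is the transform of a probability measure $\mu_s$ on $[0,\infty)$. Neither measure has an atom at $0$, because $g(z)\le c_a^{-a}$ for $z<0$.

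We now identify these measures. Equation \eqref{eq:mp} extends analytically to the upper half plane. As $z\to x>0$, it forces every limit point $g$ of $g(z)$ to be finite, nonzero and not a negative real number. Write $w=c_ag^{1/a}=|w|e^{\mathrm i\varphi}$, so that $0\le\varphi<\pi/a$ and $x=c_a^a(w-1)w^{-a}$.

If $\varphi=0$, maximising over $w>0$ gives $x\le x(0+)=c_a^a(a-1)^{a-1}a^{-a}$. If $\varphi>0$, the fact that $x$ is real gives $|w|=r$, and then $x=x(\varphi)$. The function $x(\varphi)$ increases strictly to infinity. Indeed, with $\chi(y)=y\cot y$, which decreases on $(0,\pi)$,
\[
\varphi\,\frac{d}{d\varphi}\log x(\varphi)=\chi(\varphi)+(a-1)\chi\{(a-1)\varphi\}-a\chi(a\varphi)>0.
\]
Hence the limit points are real for $x\le x(0+)$, and $g(z)\to(r/c_a)^ae^{\mathrm ia\varphi}$ as $z\to x(\varphi)$. By Stieltjes inversion, $\mu$ has the positive density $\pi^{-1}\operatorname{Im}g$ on $(x(0+),\infty)$ and no other mass. Along this curve $g\,dx=(1-a+a/w)\,dw$. Therefore
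\[
\mu([0,x(\varphi)])=\pi^{-1}\{a\varphi-(a-1)r\sin\varphi\}=1-t.
\]
This proves the first assertion and (a). Inversion also gives (b), since $\operatorname{Im}\{g/(1+s^{-a}g)\}=|1+s^{-a}g|^{-2}\operatorname{Im}g$.

For (c), we combine \eqref{eq:profile}, \eqref{eq:rv}, \eqref{eq:sm} and (b) to get
\[
\frac1N\sum_i\frac{V_{ii}}{\kappa_i-z}=\frac1N\sum_{k\le D}\frac{h_kQ_k}{1+\tau_kQ_k}\longrightarrow\int_0^d\frac{h(s)g(z)}{1+s^{-a}g(z)}\,ds=\int\frac{f(x)}{x-z}\,d\mu(x).
\]
The functions $(x-z)^{-1}$, $z<0$, span a dense subspace of $C_0[0,\infty)$. Since $|V_{ii}|\le\|V\|$ and $\mu$ has no atoms, the convergence extends to indicators of bounded intervals.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:b}]
We begin with (c). We have
\[
\int_0^\infty\Big\{\frac{g_t}{1+s^{-a}g_t}-g_t\Big\}ds=-c_ag_t^{1+1/a}=-re^{\mathrm i\varphi}g_t.
\]
Take imaginary parts and divide by $\operatorname{Im}g_t$. This gives $b_1=-r\sin\{(a+1)\varphi\}/\sin a\varphi=\psi_a$.

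Note that $\psi_a=1-2r\cos\varphi$ and $r\le a/(a-1)$, so $\psi_a$ and $g_t$ are bounded. The negative part of the kernel in \eqref{eq:b} is at most $\min(1,2|g_t|s^{-a})$, and the kernel integrates to $\psi_a(t)$. Hence
\[
\sup_t\int_0^\infty\big||1+s^{-a}g_t|^{-2}-1\big|\,ds<\infty.
\]
Part (a) follows by dominated convergence, Fubini's theorem and Lemma \ref{lem:spectrum}(b). The same lemma gives, for $z<0$,
\[
\int_0^1\frac{b_h(t)}{x_t-z}\,dt=-g(z)^2\int_0^\infty\frac{h(s)}{s^a+g(z)}\,ds.
\]
If $b_h=0$, the last integral vanishes for an interval of values of $g(z)$. Uniqueness of the Stieltjes transform then gives $h=0$ almost everywhere.
\end{proof}

Next we reduce both types of alternatives to a Gaussian model with finitely many perturbed scores. Arrange the scores of the pooled sample in an array whose $(k,l)$ entry is the $k$th score of $U_l$. Let $d\ge5$ and $D=dN$. Let $P_{N,d}$ be the law of $K$ when all entries are independent centred normal, with variance $1+h_{N,k}/N$ if $k\le D$ and $l>n$, and variance one otherwise. Define $P^0_{N,d}$ in the same way, with variance $1+mh_{N,k}/N^2$ for $k\le D$ and all $l$.

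\begin{lemma}\label{lem:reduce}
Under (A1) and (A2),
\[
\lim_{d\to\infty}\limsup_{N\to\infty}\big\{d_{TV}(P_N,P_{N,d})+d_{TV}(P_N^0,P_{N,d}^0)\big\}=0.
\]
\end{lemma}

\begin{proof}[\bf Proof]
In Steps 1 and 2, $d$ is fixed. We show that the first $D$ rows can be given their law in the model $P_{N,d}$, independently of the other rows, at a cost $o(1)$ in total variation for $K$. Step 3 treats the other rows.

\smallskip\noindent\emph{Step 1: type (G).}
Let $A^0$ retain the diagonal of $A_N$ and its block with both indices above $D$, and have zeros elsewhere. Put
\[
B=N^{-1}(I+A^0/N)^{-1/2}(A_N-A^0)(I+A^0/N)^{-1/2}.
\]
Then $\|B\|\le C/N$, and $B$ has rank at most $2D$. Also $B_{jk}=0$ if $j=k$ or if $j,k>D$.

Let $S$ be diagonal, with independent random signs in its first $D$ places and ones elsewhere. It commutes with $A^0$. Changing the signs of rows does not change $K$, so we may replace $A_N$ by $SA_NS$ and mix over $S$. For centred Gaussian laws with covariances $I+B_1$ and $I+B_2$, the likelihood ratios to the standard law have inner product $\det(I-B_1B_2)^{-1/2}$. So the chi-square divergence of the mixture from the model with $A^0$ is
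\[
\E\det(I-BSBS)^{-m/2}-1=\E\exp\Big\{\frac m2\tr(BSBS)+O(N^{-2})\Big\}-1.
\]
The variable $m\tr(BSBS)=m\sum_{j,k}B_{jk}^2S_{jj}S_{kk}$ is bounded by $m\|B\|_F^2\le C$. It has mean zero, and its variance is at most $Cm^2\sum_{j\le D}(\sum_kB_{jk}^2)^2=O(1/N)$. The divergence therefore tends to zero.

\smallskip\noindent\emph{Step 2: type (I).}
Fix $\nu$ and cut the first $D$ rows into consecutive blocks of $\nu$ rows. The blocks contribute independent summands to $K$. For each block, we bound the squared Hellinger distance between the two laws of its summand $K_*$, and then add the bounds. Each such distance is $O(\nu/N)$.

Call a block regular if it is complete and the logarithms of its eigenvalues differ by at most $N^{-3/4}$. By \eqref{eq:rv}, only $o(N)$ blocks are irregular, so they contribute $o(1)$ in total. The estimates below are uniform over regular blocks.

Let $Z$ be a standard normal $\nu\times N$ matrix. Let $\Lambda(Z)$ and $\Lambda'(Z)$ be the likelihood ratios of the block under (I) and under the Gaussian model. The function $r_k(x)=q_{N,k}(x)-h_{N,k}(x^2-1)/2$ is orthogonal to $1$ and $x^2$ in $L_2(\gamma)$. Expanding the two products gives
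\[
\sqrt N(\Lambda-\Lambda')=\Delta(Z)+o(1)\ \text{ in }L_2,\qquad \Delta(Z)=N^{-1/2}\sum_k\sum_{l>n}r_k(Z_{kl}).
\]
Also $\E(\Lambda'-1)^4=O(N^{-2})$, since $\log\Lambda'$ is a quadratic polynomial of size $O(N^{-1/2})$ in $L_8$ and $\Lambda'$ is bounded in $L_8$. Apply the inequality $(\sqrt x-\sqrt y)^2\le2(x-y)^2+\one(y<1/2)$ to $\E(\Lambda\mid K_*)$ and $\E(\Lambda'\mid K_*)$. It bounds the squared Hellinger distance by
\begin{equation}\label{eq:hell}
2N^{-1}\,\E\big[\E\{\Delta(Z)\mid K_*\}^2\big]+o(1/N).
\end{equation}

We claim that $K_*$ can be replaced here by $Z^\top Z$. By compactness, truncating the Hermite expansions of the $r_k$ at a large fixed degree changes $\Delta$ arbitrarily little in $L_2$. So it suffices to treat polynomials of bounded degree and norm. Up to a constant factor, $K_*=\tilde Z^\top\tilde Z$, where $\tilde Z$ is obtained from $Z$ by multiplying each row by a number $1+O(N^{-3/4})$. Then $\Delta(\tilde Z)-\Delta(Z)\to0$ in $L_2$, and both terms are bounded in $L_4$. Moreover, the laws of $\tilde Z$ and $Z$ are $o(1)$ apart in total variation. For any statistic $T$,
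\[
\E\{\E(\Delta\mid T)^2\}=\sup_u\E\{2u(T)\Delta-u(T)^2\}.
\]
Truncating $\Delta$ and $u$ at a common large level shows that this quantity is asymptotically the same for the pairs $(\Delta(\tilde Z),\tilde Z^\top\tilde Z)$ and $(\Delta(Z),Z^\top Z)$. This proves the claim.

Conditioning on $Z^\top Z$ averages $\Delta(OZ)$ over $O\in O(\nu)$. Let $\hat r_k(j)$ be the coefficients of $r_k$ in the orthonormal Hermite basis, and let $o,o'$ be independent uniform unit vectors in $\R^\nu$. The second moment of the average is
\[
\frac mN\sum_{k,k'}\sum_j\hat r_k(j)\hat r_{k'}(j)\,\E\langle o,o'\rangle^j\le3\max_k\|r_k\|^2_{L_2(\gamma)}.
\]
Indeed, only even $j\ge4$ contribute, and for these $\E\langle o,o'\rangle^j\le3/\nu^2$. The bound does not depend on $\nu$. Adding \eqref{eq:hell} over at most $D/\nu$ blocks gives $Cd/\nu+o(1)$. Now let $\nu\to\infty$.

\smallskip\noindent\emph{Step 3: the rows beyond $D$.}
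Let $T=\diag(\lambda_k/\lambda_N)_{k>D}$. We couple the remaining scores $\xi_l$ of the $l$th observation with a standard normal sequence $\xi_l^0$, independently over $l$ and independently of the first $D$ rows. The two Gram matrices differ by a matrix $H$ with $NH_{ll'}=\xi_l^\top T\xi_{l'}-\xi_l^{0\top}T\xi_{l'}^0$. We claim that
\begin{equation}\label{eq:tail}
N\,\E\|H\|_F^2\le C\big\{N^{-1}\|T\|_F^2+(N^{-1}\tr T)^2\big\},
\end{equation}
with $C$ independent of $d$.

For Gaussian scores, including those of $F_N^0$, take $\xi_l=(I+B_l)\xi_l^0$ with $B_l$ self-adjoint and $\|B_l\|\le C/N$. The operator $(I+B_l)T(I+B_{l'})-T$ has Hilbert--Schmidt norm at most $C\|T\|_F/N$ and trace norm at most $C\tr T/N$. Its trace contributes only when $l=l'$. This gives \eqref{eq:tail}.

For type (I), we use the inequality of \citet{Talagrand}: the squared quadratic Wasserstein distance of a law from $\gamma$ is at most twice its relative entropy. It gives independent couplings with $\E(\xi_{kl}-\xi_{kl}^0)^2\le C/N^2$. For $l\ne l'$, the variable $\xi_{kl}\xi_{kl'}-\xi_{kl}^0\xi_{kl'}^0$ has mean and second moment $O(N^{-2})$. For $l=l'$ both are $O(1/N)$, by the Cauchy--Schwarz inequality and the boundedness of the sixth moments. Independence over $k$ again gives \eqref{eq:tail}.

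Condition on all rows except those with $N<k\le5N$, and apply Lemma \ref{lem:smooth} to the latter. The total variation distance is at most $C\sqrt N\,\E\|H\|_F$, with $C$ independent of $d$. By \eqref{eq:tail} and \eqref{eq:rv}, its upper limit tends to zero as $d\to\infty$.
\end{proof}

Lemma \ref{lem:spectrum}(c) controls averages of the $V_{ii}$ over intervals of the spectrum. The main step is to control the individual entries. For population spectra bounded away from zero and infinity, results of this kind have been derived from local laws \citep{DLY}. We use an integration by parts conditional on $K$.

\begin{lemma}\label{lem:que}
Under \eqref{eq:null}, with $V$ as in \eqref{eq:V} and $b=b_{h\one_{[0,d]}}$,
\[
\frac1N\sum_{i=1}^N\Big\{V_{ii}-b\Big(\frac i{N+1}\Big)-\int_0^dh\Big\}^2\longrightarrow0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}[\bf Proof]
Let $Z$ be the $D\times N$ matrix with rows $Z_k^\top$. Write $K=K_1(Z)+K_2$, where $K_2$ collects the terms with $k>D$. By the polar decomposition \citep[Chapter 2]{Muirhead}, the sum of the terms with $D<k\le D+4N$ has a density on the positive cone proportional to
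\[
(\det S)^{(3N-1)/2}\int\exp\Big\{-\frac N2\tr\big(O^\top\diag(\tau_k^{-1})\,O\,S\big)\Big\}\,dO.
\]
The integral is over $4N\times N$ matrices with orthonormal columns. Extended by zero, this density is bounded and $C^1$, with bounded gradient. By convolution, the density $p_2$ of $K_2$ has the same properties.

Put $\Xi=\nabla\log p_2(K_2)$. Lemma \ref{lem:smooth} gives $\tr(\Xi H)=-\E(\delta_H\mid K_2)$. Summing over an orthonormal basis of symmetric matrices $H$, we get
\begin{equation}\label{eq:fisher}
\E\|\Xi\|_F^2\le CN^3.
\end{equation}
Since $p_2$ is orthogonally invariant, $\Xi$ commutes with $K_2$. Hence $\Xi K_1-K_1\Xi=\Xi K-K\Xi$.

Given $K$, the matrix $Z$ has density proportional to $p_2\{K-K_1(Z)\}$ with respect to the standard normal law. Fix $i\ne j$ and put $\Omega=v_iv_j^\top-v_jv_i^\top$. Differentiate along $Z\mapsto Ze^{y\Omega}$ at $y=0$, keeping $K$ fixed. This flow preserves the standard normal law, and
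\[
\frac d{dy}\{V_{ij}(V_{ii}-V_{jj})\}=(V_{ii}-V_{jj})^2-4V_{ij}^2,
\]
\[
\frac d{dy}\log p_2=-\tr\{(\Xi K_1-K_1\Xi)\Omega\}=-2(\kappa_i-\kappa_j)\Xi_{ij},
\]
where $\Xi_{ij}=v_i^\top\Xi v_j$. Integration by parts yields
\[
\E\{(V_{ii}-V_{jj})^2\mid K\}\le4\,\E(V_{ij}^2\mid K)+4|\kappa_i-\kappa_j|\,\E\big(\|V\|\,|V_{ij}\Xi_{ij}|\;\big|\;K\big).
\]
Divide by $|\kappa_i-\kappa_j|+1/N$ and sum. Using $\|V\|_F\le\sqrt N\|V\|$ and \eqref{eq:fisher}, we obtain
\begin{equation}\label{eq:key}
\E\sum_{i,j}\frac{(V_{ii}-V_{jj})^2}{|\kappa_i-\kappa_j|+1/N}\le4N\,\E\|V\|_F^2+4\,\E\big(\|V\|\,\|V\|_F\|\Xi\|_F\big)\le CN^2.
\end{equation}

This inequality forces the $V_{ii}$ to be nearly constant on short intervals. For an integer $\ell\ge0$, cut $[0,\infty)$ into dyadic cells of length $2^{-\ell}$, and put
\[
\Delta_\ell=\frac{2^\ell}{N^2}\sum_{i,j}(V_{ii}-V_{jj})^2\,\one(\kappa_i\text{ and }\kappa_j\text{ lie in the same cell}).
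\]
For a given pair $i,j$, the sum of $2^\ell$ over the levels $\ell\le\log_2N$ at which they share a cell is at most $4/(|\kappa_i-\kappa_j|+1/N)$. So \eqref{eq:key} gives $\sum_{\ell\le\log_2N}\E\Delta_\ell\le C$. Fix a large integer $R$. For each large $N$ there is a level $\ell\in[R,2R]$ with $\E\Delta_\ell\le C/R$.

At this level, let $\bar V_i$ be the average of the $V_{jj}$ over the cell containing $\kappa_i$. We split $N^{-1}\sum_i(V_{ii}-\bar V_i)^2$ into three parts.
\begin{itemize}
\item Cells with at least $R^{-1/2}2^{-\ell}N$ eigenvalues contribute at most $R^{1/2}\Delta_\ell$.
\item The other cells that meet $[0,R^{1/4}]$ contain at most $2R^{-1/4}N$ eigenvalues in all.
\item The remaining eigenvalues form a fraction at most $\mu([R^{1/4},\infty))+o_P(1)$ of the total.
\end{itemize}
Since $|V_{ii}|\le\|V\|$, the whole sum tends to zero in probability as $N\to\infty$ and then $R\to\infty$.

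By Lemma \ref{lem:spectrum}, on each cell of positive $\mu$-measure at each of the levels $R,\ldots,2R$, the average $\bar V_i$ converges to the $\mu$-average of $f$. These averages converge to $f$ in $L_2(\mu)$ as the level grows. Now $f(x_t)=b(t)+\int_0^dh$ is bounded and continuous for $0<t<1$. Also $\kappa_{\lceil tN\rceil}\to x_t$ in probability for each such $t$, because $\mu$ has a positive density on $(x(0+),\infty)$. The lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lan}]
We first prove the expansion for the pair $(P_{N,d},P_{N,d}^0)$, with $b=b_{h\one_{[0,d]}}$ in place of $b_h$. Work under $P_{N,d}^0$, written in the form \eqref{eq:null}, and let $Z$ be the matrix of the first $D$ standardised rows. Under the alternative, $Z_{kl}$ has variance $1+c_lh_k/N$, where $h_k=h_{N,k}/(1+mh_{N,k}/N^2)$. The numbers $h_k$ also have profile $h$, and we use them to define $V$.

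Arguing along subsequences, we may assume that $N^{-1}\sum_{k\le D}h_k^2\to\eta$. Let $\Lambda$ be the likelihood ratio of $Z$. Since $\tr J=0$, Taylor expansion gives
\begin{equation}\label{eq:full}
\log\Lambda=\tfrac12\tr(JV)-\tfrac14\varrho\eta+o_P(1).
\end{equation}
The likelihood ratio of $K$ is $\E(\Lambda\mid K)$. To compute it, we find the conditional law of $\tr(JV)$ given $K$. We use two conditionally independent copies, a device due to \citet{Hoeffding}.

Put $M=\sum_ib(i/(N+1))v_iv_i^\top$, which is a function of $K$, and $E=V_\circ-M_\circ$. We have
\[
\E\|V_\circ\|_F^2=\frac{(N-1)(N+2)}{N^2}\sum_{k\le D}h_k^2,
\]
and $\Var\|V_\circ\|_F^2=O(1)$ by the Gaussian Poincar\'e inequality. By Lemma \ref{lem:que}, $N^{-1}\sum_i(v_i^\top Ev_i)^2\to0$. Hence, in probability,
\begin{equation}\label{eq:norms}
N^{-1}\|M_\circ\|_F^2\to\|b\|_2^2,\qquad N^{-1}\tr(M_\circ E)\to0,\qquad N^{-1}\|E\|_F^2\to\eta-\|b\|_2^2.
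\end{equation}

Let $Z'$ be a copy of $Z$ that is conditionally independent of it given $K$, and define $V'$ and $E'$ from it. The conditional law of $Z$ is invariant under each reflection $Z\mapsto Z(I-2v_iv_i^\top)$. So the products $V_{ij}V_{ij}'$, $i<j$, are orthogonal in $L_2$, and
\[
\E\Big(\sum_{i<j}V_{ij}V_{ij}'\Big)^2=\E\sum_{i<j}V_{ij}^2V_{ij}'^2\le\E\big(\|V'\|^2\|V\|_F^2\big)\le CN.
\]
The diagonal terms of $\tr(EE')$ in the basis $\{v_i\}$ are controlled by Lemma \ref{lem:que}. We conclude that $N^{-1}\tr(EE')\to0$ in probability.

The joint law of $(M_\circ,E,E')$ is invariant under simultaneous orthogonal conjugation. Apply Lemma \ref{lem:haar} to their linear combinations, using \eqref{eq:norms}. It shows that
\[
W_1=\tfrac12\tr(JM)=\tfrac12S_N(b),\qquad W_2=\tfrac12\tr(JE),\qquad W_2'=\tfrac12\tr(JE')
\]
converge jointly to independent centred normal variables. The first has variance $\sigma_1^2=\varrho\|b\|_2^2/2$, and the other two have variance $\sigma_2^2=\varrho(\eta-\|b\|_2^2)/2$. For a bounded continuous function $u$, we have $\E[\E\{u(W_2)\mid K\}^2]=\E u(W_2)u(W_2')$. So the variance of $\E\{u(W_2)\mid K\}$ tends to zero, and this conditional expectation converges in probability to the corresponding normal expectation.

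By \eqref{eq:full}, $\Lambda=e^{W_1-\sigma_1^2/2}e^{W_2-\sigma_2^2/2}+o_P(1)$. The limit in law has mean one, so $\Lambda$ is uniformly integrable. Truncate both exponential factors at a level $R$. Their product then approximates $\Lambda$ in $L_1$, as $N\to\infty$ and then $R\to\infty$. Taking conditional expectations gives
\[
\frac{dP_{N,d}}{dP_{N,d}^0}=\E(\Lambda\mid K)=\exp\Big\{\frac12S_N(b)-\frac\varrho4\|b\|_2^2\Big\}+o_P(1).
\]

It remains to let $d\to\infty$. For probability densities $f_1,f_0,f_1',f_0'$,
\[
\int\Big|\frac{f_1}{f_1+f_0}-\frac{f_1'}{f_1'+f_0'}\Big|(f_1+f_0)\le2\int|f_1-f_1'|+\int|f_0-f_0'|.
\]
So by Lemma \ref{lem:reduce}, $dP_N/dP_N^0$ is close in probability to $dP_{N,d}/dP_{N,d}^0$ for large $d$. By Proposition \ref{prop:b}(a) and Lemma \ref{lem:haar}, $S_N(b)$ is close in probability to $S_N(b_h)$ for large $d$. This proves the expansion in (a).

Under $P_N^0$, Lemma \ref{lem:haar} shows that $S_N(\psi)$ and $S_N(b_h)$ are jointly asymptotically normal and centred. Their variances are $2\varrho\|\psi\|_2^2$ and $2\varrho\|b_h\|_2^2$, and their covariance is $2\varrho\int\psi b_h$. Mutual contiguity and part (b) now follow from Le Cam's first and third lemmas \citep[Chapter 6]{vdV}.
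\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:envelope}]
An invariant test is a function of $K$, so it is a test of $P_N^0$ against $P_N$. Put $\sigma^2=\varrho\|b_h\|_2^2/2$. By Theorem \ref{thm:lan}, the log-likelihood ratio is asymptotically normal with variance $\sigma^2$. Its mean is $-\sigma^2/2$ under $P_N^0$ and $\sigma^2/2$ under $P_N$. If $\sigma>0$, the Neyman--Pearson lemma bounds the power by $\Phi(\sigma-z_\alpha)+o(1)$. If $\sigma=0$, then $d_{TV}(P_N,P_N^0)\to0$, and the same bound holds.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:power}]
If $F=G$, then $(s_1,\ldots,s_N)$ is exchangeable, which gives the level. By Lemma \ref{lem:haar}, the permutation critical value converges to $z_\alpha\sqrt{2\varrho}\,\|\psi\|_2$ in probability under $P_N^0$. By contiguity it does so under $P_N$ as well. Now apply Theorem \ref{thm:lan}(b). If $h\ne0$, Proposition \ref{prop:b} shows that $b_h$ is an admissible choice of $\psi$.
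\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:adaptive}]
Permuting the observations does not change $\hat a$, so the level is preserved.

We show that $\hat a\to a$ under $P_N^0$, using the original scale of $K$. The factors $1+O(1/N)$ in the population eigenvalues change each $\kappa_j$ by a factor of the same form, so we may omit them. Let $j$ be $k$ or $2k$. Keeping only the first $j$ rows shows that $\kappa_j$ is at least $\lambda_j$ times the squared smallest singular value of a standard normal $j\times N$ matrix. Since $j=o(N)$, this bound is $N\lambda_j\{1+o_P(1)\}$. In the other direction, $\kappa_j\le\|\sum_{i\ge j}\lambda_iZ_iZ_i^\top\|$. By Chevet's inequality \citep[Proposition 10.1]{HMT} and Gaussian concentration, the square root of this norm is at most
\[
(N\lambda_j)^{1/2}+\Big(\sum_{i\ge j}\lambda_i\Big)^{1/2}+O_P(\lambda_j^{1/2}).
\]
As $\sum_{i\ge j}\lambda_i=O(j\lambda_j)$, we get $\kappa_j/(N\lambda_j)\to1$. Hence $\hat a\to a$ in probability.

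In the variable $u=a\varphi\in[0,\pi]$, both $t$ and $\psi_a$ are jointly continuous in $(a,u)$, and $t$ is strictly monotone in $u$. Therefore $\sup_t|\psi_{\hat a}(t)-\psi_a(t)|\to0$ in probability. Apply Lemma \ref{lem:haar}, with $\beta=0$, to $\sum_i(\psi_{\hat a}-\psi_a)(i/(N+1))v_iv_i^\top$. It shows that replacing $\psi_a$ by $\psi_{\hat a}$ changes the statistic and its randomly permuted version by $o_P(1)$. By contiguity this also holds under $P_N$. The result follows from Theorem \ref{thm:power} and Proposition \ref{prop:b}(c).
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:pbf}]
Apply the couplings in Step 3 of Lemma \ref{lem:reduce} to all rows. They give independent pairs $(U_l,U_l^0)$ with $U_l^0\sim F$ and $\E\|U_l-U_l^0\|^2=O(N^{-2})$.

Each of the three kernels $\phi(|x-y|^2)$ is of negative type. So there is a map $\Psi$ from $\R$ into a Hilbert space with
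\[
\|\Psi(x)-\Psi(y)\|^2=2\phi(|x-y|^2)\le2|x-y|,\qquad T_\phi(A,B)=\Big\|\int\Psi\,d(A-B)\Big\|^2.
\]
Fix any labelling of the pooled sample, and let $\omega_l$ be $1/n$ or $-1/m$ according to the label. Put $W_{lj}=\langle U_l,U_j\rangle$, and define $W^0_{lj}$ likewise. The statistic for this labelling is
\[
\hat\zeta=\frac12\sum_j|\omega_j|\,\Big\|\sum_l\omega_l\Psi(W_{lj})\Big\|^2.
\]
Let $\hat\zeta_0$ be its value for the $U_l^0$. By the triangle inequality,
\[
\big(\hat\zeta^{1/2}-\hat\zeta_0^{1/2}\big)^2\le\frac12\sum_j|\omega_j|\,\Big\|\sum_l\omega_l\{\Psi(W_{lj})-\Psi(W_{lj}^0)\}\Big\|^2.
\]
We show that each squared norm on the right has expectation $o(1/N)$. The term $l=j$ has expected squared norm $O(N^{-3})$. Given $(U_j,U_j^0)$, the other terms are independent. Their total conditional variance has expectation $O(N^{-2})$, because $\E|W_{lj}-W_{lj}^0|^2=O(N^{-2})$.

For the conditional mean, it suffices to bound $T_\phi$ between the conditional laws of $W_{lj}$ and $W_{lj}^0$. For $\phi_2$ and $\phi_3$, its expectation is at most $2\E|W_{lj}-W_{lj}^0|^2=O(N^{-2})$. For $\phi_1$, it is the squared $L_2$ distance between the distribution functions. This is at most their Kolmogorov distance times the conditional mean of $|W_{lj}-W_{lj}^0|$. The Kolmogorov distance tends to zero in probability, since $W_{lj}^0$ is conditionally normal, with a positive variance whose law does not depend on $N$. By the Cauchy--Schwarz inequality, the product has expectation $o(1/N)$.

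Thus $(N\hat\zeta)^{1/2}-(N\hat\zeta_0)^{1/2}\to0$ in $L_2$, uniformly over labellings. Under the null law $F$, the statistic $N\hat\zeta_0$ and its permutation distribution converge to the same weighted chi-square law \citep[Theorems 3.1(b) and 3.2]{Banerjee}. By the coupling, both limits are unchanged under $(F,G_N)$. The limit law is continuous, so the power tends to $\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:nongauss}]
Within each sample, replace disjoint pairs of observations by their differences divided by $\sqrt2$. The new observations are centred, have the same covariance operators, and have laws in $\mathcal Q_{\theta'}$ with $\theta'=\theta/2+1$.

Take $k=\lfloor\epsilon n\rfloor$ of the new observations from the first sample as directions $f_1,\ldots,f_k$, where $\epsilon\le1/6$ is chosen below. Put $\Pi(x)=(\langle x,f_j\rangle)_{j\le k}$. Use another $\lfloor n/6\rfloor$ of them to form the sample second moment matrix $\hat S$ of $\Pi(X)$. For every remaining observation in either sample, compute $Q(x)=\Pi(x)^\top\hat S^{+}\Pi(x)$, where $\hat S^+$ is the Moore--Penrose inverse. Apply the one-sided permutation test for a difference of means to these values. This test is unitarily invariant and has level $\alpha$.

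The directions are almost surely linearly independent. To see this, let $\mathcal E$ be a finite dimensional subspace. Since $\Sigma_{F_N}$ has infinite rank, for every $j$ there are $j$ continuous linear functionals that vanish on $\mathcal E$ and whose values at $X$ are uncorrelated with variance one. Their sum of squares has mean $j$ and variance at most $\theta'j$. So $\P(X\in\mathcal E)\le\theta'/j$ for every $j$. The directions are also orthogonal to the kernel of $\Sigma_{F_N}$. Hence, given the directions, $\Pi(X)$ has a nonsingular covariance. Change coordinates so that this covariance is $I_k$. The covariance of $\Pi(Y)$ is then $I_k+\Gamma$ with $\Gamma\succeq\delta_NI_k$.

We use the following result of \citet{Oliveira}. Suppose that $j$ i.i.d.\ vectors in $\R^k$ have second moment matrix $I_k$, and that their projections on unit vectors have fourth moments at most $\beta$. Then, with probability at least $1-\delta$, the smallest eigenvalue of their sample second moment matrix is at least $1-C[\beta\{k+2\log(2/\delta)\}/j]^{1/2}$, where $C$ is universal. Here $\beta=1+\theta'$. For small $\epsilon=\epsilon(\theta)$, we get $\hat S\succeq I_k/2$ with probability tending to one. Also $\tr\hat S\le2k$ with probability tending to one, by Chebyshev's inequality.

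Condition on training data with these two properties. Then $\|\hat S^{-1}\|_F\le2\sqrt k$, and
\[
\Delta:=\E Q(Y)-\E Q(X)=\tr(\hat S^{-1}\Gamma)\ge\delta_Nk^2/\tr\hat S\ge\delta_Nk/2\longrightarrow\infty.
\]
The Hilbert--Schmidt norm of a positive matrix is at most its trace. So $\Var Q(X)\le4\theta'k$ and $\Var Q(Y)\le\theta'(2\sqrt k+\Delta)^2$. The difference of the sample means thus has mean $\Delta$ and variance $O(1+\Delta^2/N)$. Its permutation distribution has mean zero. Its permutation variance is $O(1/N)$ times the pooled sample variance, and hence is $O_P(1+\Delta^2/N)$. By Chebyshev's inequality, the statistic is $\Delta\{1+o_P(1)\}$ and the critical value is $o_P(\Delta)$. The power therefore tends to one.
\end{proof}

\end{document}
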